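\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\size}{\mathtt{size}}
\newcommand{\geom}{\mathtt{geom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Lower Bounds for Disjunctive Linear Invariants of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Disjunctive Linear Invariants}
\institute{}
\maketitle

\begin{abstract}
Verification in linear arithmetic benefits from invariants with few
inequalities. Tiwari's construction for stable linear systems gives a
conjunction that spends about $2k$ inequalities on each pair of eigenvalues
$a\pm\iota b$, where $k=\pi/(2\arctan|a/b|)$. His necessary condition
accounts only for the most expensive pair. We ask how much can be saved if
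\emph{any Boolean combination} of linear inequalities is allowed, and prove
two lower bounds for bounded invariants that have the origin in their
interior. First, a nonreal eigenvalue of geometric multiplicity $m$ forces
more than $m(2k-65/k)$ distinct inequalities. Second, if the frequencies are
fixed and rationally independent, and the damping rates tend to zero in fixed
proportions, then the least number of inequalities is asymptotic to the sum of
the values $2k$. Thus, for lightly damped systems whose modes are all
identical, or have rationally independent frequencies, no quantifier-free
formula improves even the leading constant of the construction.
\end{abstract}

\section{Introduction}

Linear systems $d\vec x/dt=A\vec x$ describe the modes of many hybrid
systems, and safety proofs for them usually rest on bounded invariant sets.
A stable linear system always has an invariant ellipsoid. A prover that works
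in linear arithmetic has to use linear inequalities instead, and it may need
many of them when the system oscillates with little damping.

Tiwari~\cite{Tiwari} estimated how many. For an eigenvalue
$\lambda=a+\iota b$ with $a<0$ and $b\ne0$, put
\[
  \theta(\lambda)=\arctan\frac{|a|}{|b|},\qquad
  k(\lambda)=\frac{\pi}{2\theta(\lambda)} .
\]
His construction encloses each oscillating mode in a regular polygon with
about $2k(\lambda)$ sides, so its cost is the \emph{sum} of these numbers. His
necessary condition, obtained by cutting an invariant polytope with a plane,
gives their \emph{maximum}.

Both statements concern conjunctions. Linear arithmetic also has disjunctions,
and tools based on predicate abstraction use them routinely. From $N$
inequalities in $\RR^n$ one gets on the order of $N^n$ cells, and any union of
cells is a candidate invariant. One inequality can then confine one mode in
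one region and another mode elsewhere. It is natural to hope that such sharing
brings the cost from the sum down towards the maximum.

We show that it does not, in two opposite situations. Let $\size(A)$ be the
least number of distinct linear inequalities in a quantifier-free formula that
defines a bounded invariant with the origin in its interior. The length of the
formula is unrestricted.

Our first result concerns repeated eigenvalues. If a stable $A$ has a nonreal
eigenvalue $\lambda$ of geometric multiplicity $m$, and $k=k(\lambda)$, then
\[
  \size(A)>m\,(2k-65/k)
\]
(Theorem~\ref{thm:mult}). For $m$ identical modes the polygons use
$m\lceil 2k\rceil$ inequalities. So the relative gap vanishes as $k$ grows,
uniformly in the dimension, and there is no gap at all when $2k$ is an integer
and $k\ge65m$.

Our second result concerns eigenvalues
$\lambda_j=-\eps\gamma_j+\iota\omega_j$, and their conjugates, with fixed
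$\gamma_j,\omega_j>0$. If the frequencies $\omega_j$ are rationally
independent, as almost all choices are, then
\[
  \size(A)=(1+o(1))\sum_j 2k(\lambda_j)\qquad\text{as }\eps\to0
\]
(Theorem~\ref{thm:generic}). An example shows that the hypothesis on the
frequencies cannot simply be dropped.

The usual tool for invariant polytopes is Farkas' lemma, which turns invariance
into a matrix equation. It gives no such equation for a nonconvex set. Our
proofs use only the hyperplanes, and the places where trajectories are nearly
tangent to them. The bounds therefore apply to (a)~the number of linear
predicates in any predicate abstraction that proves boundedness from a
neighborhood of the origin, and (b)~the number of distinct affine pieces of
any continuous piecewise affine Lyapunov function, convex or not.

\section{Preliminaries}

\subsection{Boolean Linear Invariants}

Throughout, $A$ is a real matrix that is \emph{stable}: all its eigenvalues
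have negative real part. We write $\iota$ for the imaginary unit and
$\geom(\lambda)$ for geometric multiplicity.

\begin{definition}[$N$-BI]
A set $S\subseteq\RR^n$ is an \emph{$N$ Boolean linear invariant}, or $N$-BI,
for $A$ if
\begin{itemize}
\item[(a)] there are affine functions $\ell_1,\dots,\ell_N$ such that
membership of $\vec x$ in $S$ depends only on the signs, in $\{-,0,+\}$, of
$\ell_1(\vec x),\dots,\ell_N(\vec x)$,
\item[(b)] $S$ is bounded and has the origin in its interior, and
\item[(c)] $e^{tA}S\subseteq S$ for all $t\ge0$.
\end{itemize}
\end{definition}

Condition~(a) holds for every quantifier-free formula of linear real
arithmetic with $N$ distinct atoms, strict or not. A bounded $2s$-LI of
\cite{Tiwari}, that is, a bounded invariant $\|F\vec x\|_\infty\le1$ where $F$
has $s$ rows, is a $2s$-BI. Lyapunov functions give further examples.

\begin{proposition}
Let $V:\RR^n\to\RR$ be continuous and nonincreasing along trajectories, with
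$V(0)=0$ and $V(\vec x)\to\infty$ as $|\vec x|\to\infty$. If $V$ agrees at each
point with one of the affine functions $g_1,\dots,g_N$, then $\{V\le1\}$ is an
$N$-BI.
\end{proposition}
\begin{proof}
Conditions (b) and (c) are clear. Near a point $\vec x$, the function $V$ only
takes values of those $g_i$ with $g_i(\vec x)=V(\vec x)$. So the sign of $V-1$
is locally constant on each set where all the $g_i-1$ have prescribed signs.
These sets are convex, and (a) follows. \qed
\end{proof}

\subsection{Modes and Polygons}

Let $v_1,\dots,v_m$ be independent eigenvectors of $A$ whose eigenvalues
$\lambda_1,\dots,\lambda_m$ lie in the upper half-plane. The injective map
$z\mapsto\re\sum_j z_jv_j$ identifies an invariant subspace of $A$ with the
system
\begin{equation}\label{eq:modes}
  \dot z_j=\lambda_jz_j,\qquad z\in\CC^m .
\end{equation}
The intersection of an $N$-BI with an invariant subspace is an $N$-BI there.
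Hence a lower bound for~\eqref{eq:modes} is a lower bound for $A$. After
multiplying each $\ell_i$ by a nonzero real number, we can write it on $\CC^m$
as
\begin{equation}\label{eq:atoms}
  \ell_i(z)=\re f_i(z)-d_i,\qquad f_i(z)=\sum_j c_{ij}z_j,\qquad
  d_i\in\{0,1\}.
\end{equation}

The upper bound that we compare against is the construction
of~\cite[Theorem~3]{Tiwari}, with odd polygons allowed.

\begin{proposition}\label{prop:upper}
System~\eqref{eq:modes} has an invariant polytope, with the origin in its
interior, that has $\sum_j\lceil2k(\lambda_j)\rceil$ facets.
\end{proposition}
\begin{proof}
Let $\lambda=a+\iota b$ and $q=\lceil2k(\lambda)\rceil\ge3$. On the edge
$\re z=1$, $|\im z|\le\tan(\pi/q)$ of a regular $q$-gon we have
$\re(\lambda z)\le a+|b|\tan(\pi/q)\le0$. By symmetry the polygon is
invariant. Take the product of these polygons. \qed
\end{proof}

\subsection{The Size Problem}

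\begin{definition}[Size Problem]
Given $A$, determine $\size(A)$, the least $N$ for which $A$ has an $N$-BI.
\end{definition}

One might try to reduce this problem to the convex case. The convex hull of an
invariant is invariant, but the hull of a union of cells can have many more
facets than there are hyperplanes. Nor can we keep the directions of the
hyperplanes and adjust their positions.

\begin{example}
Consider $\dot x_i=-x_i-\frac35(x_j+x_l)$ on $\RR^3$, where
$\{i,j,l\}=\{1,2,3\}$. The nonconvex set
\[
  \max_i|x_i|\le1\ \wedge\ |\mathrm{median}(x_1,x_2,x_3)|\le\tfrac12
\]
is defined by comparing coordinates with $\pm1$ and $\pm\frac12$. At a point of
this set with $x_1=1$ we have $x_2+x_3\ge-\frac32$, so
$\dot x_1\le-\frac1{10}$. At a point where $x_1=\frac12$ is the median we have
$x_2+x_3\ge-\frac12$, so $\dot x_1\le-\frac15$. The other cases are symmetric,
and the set is invariant. But no box $\prod_i[-l_i,u_i]$ with $l_i,u_i>0$ is
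invariant. The corner $(u_1,-l_2,-l_3)$ requires $u_1\ge\frac35(l_2+l_3)$, and
adding the six inequalities of this form gives $1\ge\frac65$. \qed
\end{example}

\section{Motivation and Related Work}

Eigenvalue conditions for invariant polytopes were studied in control theory
by Bitsoris~\cite{Bitsoris} and by Kiendl, Adamy and Stelzner~\cite{Kiendl}.
The link between one eigenvalue and the number of sides of an invariant polygon
is older, and underlies the Dmitriev--Dynkin bound for stochastic
matrices~\cite{DD}. The closest work to ours is~\cite{Tiwari}, whose Theorems~3
and~4 are the sum and the maximum described above. Restriction to a plane is
also the source of the higher-dimensional facet bound in the recent work of
Harks on greedy dynamics~\cite[Corollary~8]{Harks}. Such an argument cannot
show that the costs of several modes add up.

Synthesis procedures often fix the complexity of a polytope in
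advance~\cite{KF,BS}, so lower bounds tell them what to ask for. Ahmadi and
Jungers~\cite{AJ} showed that no bound on the number of pieces holds uniformly
over stable switched systems of a fixed dimension. Boolean combinations of
predicates arise in abstractions of hybrid systems~\cite{TK}. For programs, the
decidability of the existence of semilinear and of polyhedral invariants is
studied in~\cite{Fijalkow,Monniaux}. We know of no earlier lower bound for
nonconvex invariants of linear flows that matches the cost of the polygons in
more than two dimensions.

Section~\ref{sec:mult} reduces the size problem to a covering problem. We find
an uncovered point by maximizing an auxiliary function. This idea comes from
the plank theorems of Bang~\cite{Bang} and Ball~\cite{Ball}, and subharmonic
functions are used for this purpose in~\cite{OM,GKP}. Lemma~\ref{lem:weights}
is a variant of the normalization of Barthe~\cite{Barthe} and
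Forster~\cite{Forster}. Section~\ref{sec:generic} uses three classical tools:
Rice's formula~\cite{AW}, the Kronecker--Weyl equidistribution theorem, and the
Knaster--Kuratowski--Mazurkiewicz (KKM) lemma~\cite{KKM}.

\section{A Necessary Condition for Repeated Eigenvalues}\label{sec:mult}

\begin{theorem}[Lower bound for a repeated eigenvalue]\label{thm:mult}
Let $\lambda$ be a nonreal eigenvalue of a stable matrix $A$, and let
$m=\geom(\lambda)$ and $k=k(\lambda)$. Then
\[
  \size(A)>m\,(2k-65/k).
\]
In particular, if $A$ is $2m\times2m$, $2k$ is an integer, and $k\ge65m$, then
$\size(A)=2km$.
\end{theorem}

The bound is negative for $k<2$, so assume $\theta=\theta(\lambda)\le\pi/4$.
After restricting to the eigenspace and rescaling time, the system is
$\dot z=(\iota-\eps)z$ on $\CC^m$, with $\eps=\tan\theta$. We compare it with
the unstable system $\dot z=(\iota+\eps)z$. For $w\in\CC\setminus\{0\}$, define
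the \emph{spiral phase}
\[
  \phi(w)=\arg w-\cot\theta\,\ln|w|\pmod{2\pi}.
\]
It is constant on each outward spiral $t\mapsto e^{(\iota+\eps)t}w$.

The proof has three steps. We turn an invariant into a covering, we choose a
norm adapted to the covering, and we show that a covering needs many sets.
The first step is the only one that mentions the invariant.

\begin{lemma}\label{lem:cover}
Suppose $\dot z=(\iota-\eps)z$ has an $N$-BI $S$ with affine
functions~\eqref{eq:atoms}. There is a closed arc $I$ of length $2\theta$ such
that
\begin{equation}\label{eq:cover}
  \text{for every }z\ne0\text{ there is an }i\text{ with }
  f_i(z)\ne0\text{ and }\phi(f_i(z))\in I .
\end{equation}
\end{lemma}
\begin{proof}
Let $L$ be the segment from $1-\iota\eps$ to $1+\iota\eps$. Its points are
$e^{\iota\alpha}/\cos\alpha$ with $|\alpha|\le\theta$, and their spiral phases
are $\alpha+\cot\theta\ln\cos\alpha$. This function of $\alpha$ has derivative
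$1-\cot\theta\tan\alpha\ge0$ and total increase $2\theta$. So $I=\phi(L)$ is an
arc of length $2\theta$.

Suppose that \eqref{eq:cover} fails for $z$, and put
$y(t)=e^{(\iota+\eps)t}z$. Then $f_i(y(t))\notin L$ for all $i$ and $t$. Fix
$t_0$ and consider the two curves
\[
  t\mapsto e^{(\iota+\eps)t}y(t_0),\qquad t\mapsto e^{(\iota-\eps)t}y(t_0).
\]
We claim that each $\ell_i$ has the same sign on both curves when $|t|$ is
small. This is clear if $\ell_i(y(t_0))\ne0$, and also if $f_i(z)=0$. Otherwise
$f_i(y(t_0))=d_i+\iota v$ is nonzero and outside $L$, so $|v|>\eps d_i$. The
derivatives of $\ell_i$ along the two curves at $t=0$ are $-v\pm\eps d_i$. They
are nonzero and have the same sign, which proves the claim.

So for small $|t|$, one curve is in $S$ exactly when the other is. The second
curve is a trajectory, and the indicator function of $S$ is nondecreasing along
it. Hence $t\mapsto\mathbf 1_S(y(t))$ is nondecreasing near every $t_0$, and
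therefore on $\RR$. But it equals $1$ near $-\infty$ and $0$ near $+\infty$, a
contradiction. \qed
\end{proof}

Next we find a subspace and a norm in which none of the relevant forms is
small.

\begin{lemma}\label{lem:weights}
Let $f_1,\dots,f_N$ be linear forms on $\CC^m$ with no common zero other than
$0$, and let $0<\beta<m/N$. There are a nonzero subspace $E$ and weights
$p_i>0$ with the following property. For the norm
$\|z\|^2=\sum_ip_i|f_i(z)|^2$ on $E$, and for every $f_i$ that is not
identically zero on $E$, some unit vector $v\in E$ satisfies
$p_i|f_i(v)|^2\ge\beta$.
\end{lemma}
\begin{proof}
For a subspace $E$, let $N_E$ count the forms that are not identically zero on
it. Choose $E$ of least dimension subject to $\beta N_E<\dim E$. The whole
space satisfies this inequality and the zero space does not. Restrict all forms
to $E$ and set aside those that vanish, since their weights do not matter.

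Let $J$ be a nonempty set of the remaining forms, and let $E'\subsetneq E$ be
their common kernel. By minimality,
\[
  \rank J=\dim E-\dim E'>\beta N_E-\beta N_{E'}\ge\beta|J| .
\]
So for some $\beta'>\beta$ we have $\rank J\ge\beta'|J|$ for all $J$.

Write the forms as row vectors in a basis of $E$. The matrix
$H(p)=\sum_ip_if_i^*f_i$ is positive definite. Consider
\[
  \Phi(p)=\beta\sum_i\ln p_i-\ln\det H(p),\qquad p\in[1,\infty)^{N_E}.
\]
Choose a basis $B$ among the forms greedily, in order of decreasing $p_i$. Then
\[
  \sum_{i\in B}\ln p_i=\int_0^\infty\rank\{f_i:\ln p_i>y\}\,dy
  \ge\beta'\sum_i\ln p_i .
\]
By the Cauchy--Binet formula, $\det H(p)\ge c\prod_{i\in B}p_i$ with $c>0$
independent of $p$. Thus $\Phi(p)\le-(\beta'-\beta)\sum_i\ln p_i-\ln c$, and
$\Phi$ attains its maximum. There $\partial\Phi/\partial p_i\le0$ for all $i$,
which says that $p_if_iH^{-1}f_i^*\ge\beta$. Finally, $f_iH^{-1}f_i^*$ is the
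maximum of $|f_i(v)|^2$ over unit vectors $v$. \qed
\end{proof}

Each form satisfies the condition in~\eqref{eq:cover} on a fraction at most
$\theta/\pi$ of a circle $\{e^{\iota t}z\}$, so counting gives
$N\ge\pi/\theta$. The next lemma gains a factor of nearly $m$ for small
$\theta$.

\begin{lemma}\label{lem:plank}
Let $0<\theta\le\pi/4$. If linear forms $f_1,\dots,f_N$ on $\CC^m$
satisfy~\eqref{eq:cover} for a closed arc $I$ of length $2\theta$, then
\[
  \frac mN\le\frac\theta\pi\Bigl(1+\frac{4\pi^2}{3}\sin^2\theta\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $\nu>\theta/\pi$. Choose a smooth $2\pi$-periodic function $\chi\ge0$ with
mean $\nu$ such that $\chi\ge1$ on $I$. Let $h$ be the periodic solution of
\begin{equation}\label{eq:ode}
  h-\cot\theta\,h'+\frac{h''}{4\sin^2\theta}=\chi .
\end{equation}
The left side multiplies the $q$-th Fourier coefficient of $h$ by a number
whose squared modulus is
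\[
  \Bigl(1-\frac{q^2}{4\sin^2\theta}\Bigr)^2+q^2\cot^2\theta
  =1+\frac{q^2\cos2\theta}{2\sin^2\theta}+\frac{q^4}{16\sin^4\theta}
  >\frac{q^4}{16\sin^4\theta}.
\]
So $h$ exists, is real and smooth, and has mean $\nu$. All Fourier coefficients
of $\chi$ have modulus at most $\nu$, and hence
\begin{equation}\label{eq:maxh}
  \max h\le\nu\Bigl(1+\sum_{q\ne0}\frac{4\sin^2\theta}{q^2}\Bigr)
  =\nu\Bigl(1+\frac{4\pi^2}{3}\sin^2\theta\Bigr).
\end{equation}

Put $u(w)=|w|^2h(\phi(w))$ and $u(0)=0$. In the coordinates
$w=e^{s+\iota\alpha}$ we have $u=e^{2s}h(\alpha-s\cot\theta)$ and
$\Delta=e^{-2s}(\partial_s^2+\partial_\alpha^2)$. So \eqref{eq:ode} says that
$\frac14\Delta u(w)=\chi(\phi(w))$ for $w\ne0$. Consequently, as $\rho\to0$,
the mean of $u(w+\zeta w')-u(w)$ over the circle $|\zeta|=\rho$ is
\begin{equation}\label{eq:mean}
  \rho^2|w'|^2\chi(\phi(w))+o(\rho^2)\quad\text{if }w\ne0,\qquad
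  \rho^2|w'|^2\nu\quad\text{if }w=0 .
\end{equation}

Take $0<\beta<m/N$, and take $E$ and the weights $p_i$ from
Lemma~\ref{lem:weights}. Let $\mu$ be the maximum of
$U(z)=\sum_jp_ju(f_j(z))$ on the unit sphere of $E$, attained at $z_0$. Then
$\mu\le\max h$. Multiplying $z$ by $e^{(\iota+\eps)t}$ multiplies both $U(z)$
and $\|z\|^2$ by $e^{2\eps t}$. Hence
\[
  U(z)-\mu\|z\|^2\le0\quad\text{on }E,\qquad\text{with equality at }z_0 .
\]
By~\eqref{eq:cover}, some $i$ has $f_i(z_0)\ne0$ and
$\chi(\phi(f_i(z_0)))\ge1$. Choose a unit vector $v\in E$ with
$p_i|f_i(v)|^2\ge\beta$, and average the last inequality over
$z=z_0+\zeta v$, $|\zeta|=\rho$. The mean of $\|z\|^2$ is $1+\rho^2$.
By~\eqref{eq:mean}, the $i$-th term of $U$ increases by at least
$\beta\rho^2-o(\rho^2)$, and no other term decreases by more than $o(\rho^2)$.
Thus $\beta\le\mu\le\max h$. Now use~\eqref{eq:maxh}, and let $\beta\to m/N$
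and $\nu\to\theta/\pi$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:mult}]
We have $\sin\theta\le\theta=\pi/(2k)$. By Lemmas~\ref{lem:cover}
and~\ref{lem:plank}, every $N$-BI satisfies
\[
  N\ge\frac{2km}{1+\pi^4/(3k^2)}\ge2km-\frac{2\pi^4}{3}\cdot\frac mk
  >m\,(2k-65/k).
\]
If $k\ge65m$, then $N>2km-1$, and Proposition~\ref{prop:upper} gives the last
assertion. \qed
\end{proof}

\section{A Necessary Condition for Independent Frequencies}\label{sec:generic}

Repeated eigenvalues are special. We now show that the costs also add up for
almost all frequencies, in the limit of light damping.

\begin{theorem}[Asymptotic size for independent frequencies]\label{thm:generic}
Let $\omega_1,\dots,\omega_m>0$ be linearly independent over the rationals, and
let $\gamma_1,\dots,\gamma_m>0$. Let $A_\eps$ be the system
$\dot z_j=(-\eps\gamma_j+\iota\omega_j)z_j$ on $\CC^m$. Then
\[
  \lim_{\eps\to0^+}\eps\cdot\size(A_\eps)=\pi\sum_{j=1}^m\frac{\omega_j}{\gamma_j}.
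\]
\end{theorem}

Put $\kappa_j=\pi\omega_j/(\eps\gamma_j)$, so that
$2k(\lambda_j)=\kappa_j+o(1)$. Proposition~\ref{prop:upper} gives the upper
bound. For the lower bound, let $\eps\le1$ and fix an $N$-BI $S$ with
$N=\size(A_\eps)$ and affine functions~\eqref{eq:atoms}. The letter $C$, and
the constants in $O(\cdot)$, denote positive numbers that depend only on
$\omega$ and $\gamma$ and may change from line to line. In particular,
$N\le C/\eps$.

We want to assign each inequality to one mode. Which mode dominates an
inequality depends on the relative amplitudes of the modes. For $r$ in the
simplex $\Sigma=\{r\ge0:\sum_jr_j=1\}$, let $M_j(r)$ be the number of $i$ such
that
\[
  c_{ij}r_j\ne0\quad\text{and}\quad
  (|c_{ij}|r_j)^{1/\gamma_j}>(|c_{il}|r_l)^{1/\gamma_l}\ \text{ for all }l\ne j .
\]
Clearly $\sum_jM_j(r)\le N$. We will show that at every $r$, \emph{some} mode
receives nearly its full cost. The KKM lemma then gives an $r$ at which
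\emph{all} modes do.

\begin{proposition}\label{prop:some}
For every $\eta>0$ there is $\eps_0=\eps_0(\eta,\omega,\gamma)>0$ such that
$\max_jM_j(r)/\kappa_j\ge1-\eta$ whenever $\eps<\eps_0$ and $r\in\Sigma$.
\end{proposition}

\subsection{Following the Boundary}

Fix $r\in\Sigma$. Choose $x\in\CC^m$ at random by setting
$x_j=r_je^{u_j+\iota\varphi_j}$, where the $u_j\in[0,1]$ and
$\varphi_j\in[0,2\pi]$ are independent and uniform. We examine $S$ on the
surface
\[
  x(s,t)=\bigl(x_je^{\gamma_js+\iota\omega_jt}\bigr)_j,\qquad(s,t)\in\RR^2,
\]
on which the flow moves with velocity $(-\eps,1)$. Define
\begin{gather*}
  \zeta_{ij}(s,t)=c_{ij}x_je^{\gamma_js+\iota\omega_jt},\qquad
  G_i(s,t)=\re\sum_j\zeta_{ij}(s,t)-d_i,\\
  \alpha_i(s)^2=\sum_j|c_{ij}|^2r_j^2e^{2\gamma_js}.
\end{gather*}
Thus $G_i(s,t)=\ell_i(x(s,t))$. We discard the $i$ with $\alpha_i=0$, since
$G_i$ is then constant. For the others,
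$\alpha_i^2\le\sum_j|\zeta_{ij}|^2\le e^2\alpha_i^2$ and
$|(\ln\alpha_i)'|\le C$. All partial derivatives of $G_i$ of orders one to
three are $O(\alpha_i(s))$.

Let $\sigma(t)=\sup\{s:x(s,t)\in S\}$. This is a bounded function of $x$ and
$t$, and its distribution does not depend on $t$. By invariance,
$\sigma(t)+\eps t$ is nondecreasing. Hence $\sigma'$ exists almost everywhere,
$\sigma'\ge-\eps$, and $\int_0^T\sigma'\le\sigma(T)-\sigma(0)$. The function
$W(t)=\max(0,1-\sigma'(t)/\eps)$ therefore satisfies, for every $T>0$,
\begin{equation}\label{eq:W}
  0\le W\le2,\qquad\EE\int_0^TW(t)\,dt\ge T .
\end{equation}

For each $t$, some $G_i$ vanishes at $(\sigma(t),t)$. Otherwise membership in
$S$ would be constant for $s$ near $\sigma(t)$. Let $E_i$ be the set of
$t\in[0,T]$ for which $i$ is the least such index. At every non-isolated point
of $E_i$ where $\sigma'$ exists, we have
$\sigma'\,\partial_sG_i+\partial_tG_i=0$. So for almost every $t\in E_i$ with
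$W(t)>0$, the point $(\sigma(t),t)$ satisfies
\begin{equation}\label{eq:graze}
  G_i=0,\qquad|\partial_tG_i|\le\eps\,|\partial_sG_i| .
\end{equation}
We call any solution of~\eqref{eq:graze} a \emph{grazing point} of $i$. For a
parameter $0<\delta<1$, we call it \emph{regular} if $|\partial_sG_i|$ and
$|\partial_t^2G_i|$ are both at least $\delta\alpha_i(s)$.

The next three lemmas bound what one inequality can contribute to the integral
in~\eqref{eq:W}. We omit the index $i$ in their proofs.

\subsection{The Contribution of One Inequality}

First we show that irregular grazing points are rare.

\begin{lemma}\label{lem:irregular}
For each $i$ and $t$, the probability that $i$ has an irregular grazing point
$(s,t)$ for some $s\in\RR$ is at most $C\eps\sqrt\delta$.
\end{lemma}
\begin{proof}
By rotation invariance, assume that $t=0$ and $c_j\ge0$. Write
$e^{u_j+\iota\varphi_j}=X_j+\iota Y_j$. The law of $(X,Y)$ is at most $C$ times
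the standard Gaussian law restricted to the event
$B=\{\max_j|X_j|\le e\}$. So we may take $X$ and $Y$ to be independent standard
Gaussian vectors and work on $B$. With $\rho_j=c_jr_je^{\gamma_js}$, we have
$G=\sum_j\rho_jX_j-d$ and $\partial_tG=-\sum_j\omega_j\rho_jY_j$. Put
\[
  P=\frac{\partial_sG}{\alpha}=\sum_j\gamma_j\frac{\rho_j}{\alpha}X_j,\qquad
  Q=-\frac{\partial_t^2G}{\alpha}=\sum_j\omega_j^2\frac{\rho_j}{\alpha}X_j .
\]
Almost surely, $G(\cdot,0)$ is a nonzero real exponential sum with at most
$m+1$ terms. By Rolle's theorem it has at most $m$ zeros, and they depend only
on $X$. Given $X$, the value of $\partial_tG$ at a zero is Gaussian with
standard deviation at least $\alpha/C$. So that zero is a grazing point with
conditional probability at most $C\eps|P|$. On $B$ we have $|P|\le C$, and the
probability is at most $C\eps\min(|P|,1)$.

The zeros with $|P|\le\delta$ contribute at most $C\eps\delta$ in total. It
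remains to show
\begin{equation}\label{eq:flat}
  \EE\sum_{s:\,G(s,0)=0}\min(|P|,1)\,\mathbf 1_{|Q|\le\delta}\le C\sqrt\delta .
\end{equation}
Let $\EE_s$ denote expectation conditioned on $G(s,0)=0$, and let
$\beta=d/\alpha(s)$. Rice's formula states that, for Borel functions $F\ge0$,
\[
  \EE\sum_{s:\,G(s,0)=0}F(P,Q)
  =\int_\RR\EE_s\bigl[\,|P|\,F(P,Q)\bigr]\frac{e^{-\beta^2/2}}{\sqrt{2\pi}}\,ds .
\]
(Here it follows by solving $G=0$ for an $X_j$ with $\rho_j\ne0$, and changing
variables from $X_j$ to $s$.) For $F=1$ the left side is at most $m$. So
\eqref{eq:flat} follows once we prove, for each $s$, that
\begin{equation}\label{eq:cond}
  \EE_s\bigl[\min(P^2,|P|)\,\mathbf 1_{|Q|\le\delta}\bigr]
  \le C\sqrt\delta\;\EE_s|P| .
\end{equation}

Put $p_j=\rho_j^2/\alpha^2$, so that $\sum_jp_j=1$. After conditioning, $P$ and
$Q$ are Gaussian, and
\[
  q^2:=\EE_sP^2=\beta^2\Bigl(\sum_jp_j\gamma_j\Bigr)^2
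  +\sum_{j<l}p_jp_l(\gamma_j-\gamma_l)^2 .
\]
The same formula with $\omega_j^2$ in place of $\gamma_j$ gives $\EE_sQ^2$.
The $\omega_j^2$ are positive and distinct, so $\EE_sQ^2\ge q^2/C$. We may
assume $q>0$.

Every Gaussian variable $Z$ with $\EE Z^2=1$, whatever its mean, satisfies
$\EE|Z|\ge1/C$, $\EE Z^4\le3$ and $\Pr(|Z|\le y)\le Cy$. By the
Cauchy--Schwarz inequality, the left side of~\eqref{eq:cond} is therefore at
most
\[
  C\min(q^2,q)\sqrt{\delta/q}\le Cq\sqrt\delta\le C\sqrt\delta\;\EE_s|P| .
\]
This proves~\eqref{eq:cond}. \qed
\end{proof}

The remaining two lemmas hold for every value of $x$. Let $s_0=\sigma(0)$, and
call the set $\{|s-s_0|\le\sqrt\eps\}$ \emph{the strip}. For a parameter
$0<\tau<1$, call $i$ \emph{mixed} if
$|\zeta_{ij}(s_0,0)|\ge\tau\alpha_i(s_0)$ for at least two indices $j$. A mixed
inequality contributes little, because the peaks of a quasi-periodic function
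rarely have a prescribed height.

\begin{lemma}\label{lem:mixed}
There are $T_0\ge1$ and $\eps_1>0$, depending only on $\delta$, $\tau$,
$\omega$ and $\gamma$, such that the following holds for $T\ge T_0$ and
$\eps\le\eps_1$. If $i$ is mixed, then the set $D$ of $t\in[0,T]$ at which $i$
has a regular grazing point in the strip has measure at most $\delta\eps T$.
\end{lemma}
\begin{proof}
Divide $G$ by $\alpha(s_0)$. For small $\eps$ we then have
$\frac12\le\alpha\le2$ in the strip. Let $K$ denote constants that may also
depend on $\delta$.

Let $(s,t)$ and $(s',t')$ be regular grazing points in the strip with
$|t-t'|\le h$, where $h<1$ is a sufficiently small constant multiple of
$\delta$. Then $|\partial_t^2G|\ge\delta/4$ on the segment from $(s,t)$ to
$(s,t')$, so
\begin{equation}\label{eq:close}
  \frac\delta4|t-t'|\le|\partial_tG(s,t)-\partial_tG(s,t')|
  \le C\eps+C|s-s'| .
\end{equation}
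This gives $|t-t'|\le K\sqrt\eps$. Taylor's formula at $(s,t)$ reads
\[
  0=(s'-s)\,\partial_sG+(t'-t)\,\partial_tG+O(|s-s'|^2+|t-t'|^2),
\]
and $|\partial_sG|\ge\delta/2$, so $|s-s'|\le K\eps$. Using~\eqref{eq:close}
again, we get $|t-t'|\le K\eps$. Cut the time axis into intervals of length
$h$, and let $L$ be the number of them that meet $D$. We have shown that $D$
has measure at most $K\eps L$.

To bound $L$, put $g(t)=G(s_0,t)$. At points of $D$, both $g$ and $g'$ are
$O(\sqrt\eps)$. Let $0<\mu<h$ and suppose $\sqrt\eps\le\mu^2$. Then
$|g|\le C_1\mu^2$ on $[t,t+\mu]$ for each $t\in D$, where
$C_1=C_1(\omega,\gamma)$. Choose one $t\in D$ from each of the $L$ intervals.
The resulting intervals $[t,t+\mu]$ cover no point more than twice. So
$|g|\le C_1\mu^2$ on a subset of $[0,2T]$ of measure at least $L\mu/2$.

On the other hand, $g(t)$ is the value of a function
$\tilde g(\psi)=\sum_j\rho_j\cos\psi_j-\tilde d$ along a line
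$\psi=\psi^0+t\omega$ on the torus. All $\rho_j$ lie in $[0,e]$, and two of
them are at least $\tau$. For uniform $\psi$, each of these two terms has an
arcsine density with $L^{3/2}$ norm at most $C\tau^{-1/3}$. By Young's
inequality, $\tilde g$ has a density with $L^3$ norm at most $C\tau^{-2/3}$. By
H\"older's inequality,
\[
  \Pr(|\tilde g|\le2C_1\mu^2)\le C(\mu^2/\tau)^{2/3}.
\]
Fix a Lipschitz function $\chi:\RR\to[0,1]$ that equals $1$ for
$|y|\le C_1\mu^2$ and $0$ for $|y|\ge2C_1\mu^2$. The functions
$\chi\circ\tilde g$ and their translates have a common Lipschitz constant, so
they form a precompact family in the uniform norm. The $\omega_j$ are
rationally independent. By the Kronecker--Weyl theorem, time averages converge
to torus averages, and the convergence is uniform on this family.

Hence $L\mu\le C(\mu^2/\tau)^{2/3}T$ once $T$ exceeds a threshold depending
only on $\mu,\tau,\omega,\gamma$. The measure of $D$ is then at most
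$K\mu^{1/3}\tau^{-2/3}\eps T$. Choose $\mu$ so small that this is at most
$\delta\eps T$. \qed
\end{proof}

An inequality that is not mixed contributes at most about as much as one side
of a regular polygon.

\begin{lemma}\label{lem:pure}
Let $\tau$ be sufficiently small in terms of $\omega$ and $\gamma$, and let
$\sqrt\eps\le\tau$ and $T\ge1$. Suppose that the graph of $\sigma$ over $[0,T]$
lies in the strip, that $i$ is not mixed, and that $\int_{E_i}W>0$. Then, for
some $j$,
\begin{equation}\label{eq:pure}
  \bigl|\,|\zeta_{ij}(s_0,0)|-1\bigr|\le C_2\tau,\qquad
  |\zeta_{il}(s_0,0)|\le C_2\tau\quad(l\ne j),
\end{equation}
where $C_2=C_2(\omega,\gamma)$, and
$\int_{E_i}W\le(1+C\tau+C/T)\,T/\kappa_j$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha(s_0)$. There is a $j$ such that, in the strip,
$\alpha/2\le|\zeta_j|\le3\alpha$ and $|\zeta_l|\le2\tau\alpha$ for $l\ne j$.
By assumption the strip contains a grazing point. At any such point,
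\eqref{eq:graze} gives $\re\zeta_j=d+O(\tau\alpha)$ and
$\im\zeta_j=O(\tau\alpha)$. Since $\tau$ is small, this forces $d=1$,
$\alpha\le C$ and $\zeta_j=1+O(\tau)$. This proves~\eqref{eq:pure}.

It also shows that the times of all grazing points in the strip lie in the
intervals $J$ on which $|\arg\zeta_j|\le C\tau$. At most $\omega_jT/(2\pi)+2$
of these intervals meet $[0,T]$. For $t\in J$ we have $G(s_0,t)=O(\tau)$, and
for $t\in J$ and $s-s_0=O(\tau)$ we have
\[
  \partial_sG=\gamma_j+O(\tau),\qquad\partial_tG=O(\tau),\qquad
  \partial_t^2G=-\omega_j^2+O(\tau).
\]
So in a rectangle $[s_0-C\tau,s_0+C\tau]\times J$, with $C\ge1$ large enough,
the zero set of $G$ is a smooth graph $s=\psi(t)$. Implicit differentiation
gives $\psi'=O(\tau)$ and $\psi''=\omega_j^2/\gamma_j+O(\tau)$. Almost
everywhere on $E_i\cap J$ we have $\psi'=\sigma'\ge-\eps$. Substituting
$v=\psi'(t)$, we get
\[
  \int_{E_i\cap J}W\le(1+C\tau)\frac{\gamma_j}{\omega_j^2}
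  \int_{-\eps}^{\eps}\Bigl(1-\frac v\eps\Bigr)dv
  =(1+C\tau)\frac{2\eps\gamma_j}{\omega_j^2}.
\]
Multiplying by the number of intervals finishes the proof. \qed
\end{proof}

\subsection{Adding Up the Modes}

\begin{proof}[Proposition~\ref{prop:some}]
Choose $\delta$ and $\tau$ small, then $T\ge T_0$ large, and then $\eps$ small,
with $T\sqrt\eps\le1$. The nonnegative variable
$R=\sigma(T)+\eps T-\sigma(0)$ has mean $\eps T$. So $R\le\sqrt\eps$, except
with probability at most $T\sqrt\eps$. When $R\le\sqrt\eps$, the graph of
$\sigma$ over $[0,T]$ lies in the strip, because
$-\eps T\le\sigma(t)-s_0\le R$.

Let $N_j$ be the number of $i$ that satisfy~\eqref{eq:pure}, and put
$y_j=N_j/\kappa_j$. Split the expected integral in~\eqref{eq:W} into four
parts: the event $R>\sqrt\eps$, irregular grazing points, regular grazing
points of mixed indices, and the remaining indices.
Lemmas~\ref{lem:irregular}--\ref{lem:pure} and $N\le C/\eps$ give
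\begin{equation}\label{eq:total}
  1\le2T\sqrt\eps+C\sqrt\delta+C\delta+(1+C\tau+C/T)\;\EE\sum_jy_j .
\end{equation}

Different modes rarely contribute to this sum together. Suppose that $i$ is
counted by $N_j$ and $i'$ by $N_l$, with $j\ne l$. Eliminating $s_0$
from~\eqref{eq:pure} gives
\[
  \Bigl|\frac{\ln(|c_{ij}|r_j)+u_j}{\gamma_j}
  -\frac{\ln(|c_{i'l}|r_l)+u_l}{\gamma_l}\Bigr|\le C\tau .
\]
For fixed $i$ and $i'$, this has probability at most $C\tau$. Therefore
$\EE[N_jN_l]\le C\tau N^2$, and $\EE[y_jy_l]\le C\tau$. Since
$\sum_jy_j\le\max_jy_j+\sum_{j<l}\sqrt{y_jy_l}$, we obtain
\[
  \EE\sum_jy_j\le\EE\max_jy_j+C\sqrt\tau .
\]

Finally, for small $\tau$, \eqref{eq:pure} implies for each $l\ne j$ that
\[
  (|c_{ij}|r_j)^{1/\gamma_j}e^{s_0}\ge(2e)^{-1/\gamma_j}
  >(C_2\tau)^{1/\gamma_l}\ge(|c_{il}|r_l)^{1/\gamma_l}e^{s_0}.
\]
So $N_j\le M_j(r)$ for every $x$. Substituting in~\eqref{eq:total} gives
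$\max_jM_j(r)/\kappa_j\ge1-\eta$ when the parameters are chosen in the stated
order. None of the choices depends on $r$ or $S$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:generic}]
Let $0<\eta<1$ and $\eps<\eps_0$. The sets
\[
  O_j=\{r\in\Sigma:M_j(r)\ge(1-\eta)\kappa_j\}
\]
are open in $\Sigma$, since $M_j$ is defined by strict inequalities. They cover
$\Sigma$ by Proposition~\ref{prop:some}. Shrink them to closed sets that still
cover $\Sigma$. Since $r_j>0$ on $O_j$, each face of $\Sigma$ is covered by the
closed sets indexed by its vertices. The KKM lemma states that closed sets with
this property have a common point $r$. At that point,
\[
  N\ge\sum_jM_j(r)\ge(1-\eta)\sum_j\kappa_j .
\]
As $\eta$ is arbitrary, the theorem follows. \qed
\end{proof}

We end with two examples that mark the limits of our results. The first adapts
the cyclic matrices of~\cite[Example~6]{Tiwari}, and shows that resonant modes
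can share inequalities even in a conjunction.

\begin{example}\label{ex:resonant}
Fix $m\ge3$, and let $\omega_j=j$ and $\gamma_j=j^2+1$. Put
$N=\lceil\pi/\eps\rceil$ and $h=2\pi/N=2\eps+O(\eps^2)$, and consider
\[
  y_q:=\re\sum_jz_je^{\iota jqh}\le1,\qquad q\in\mathbb Z/N\mathbb Z .
\]
For $N>2m$, the numbers $1-y_q\ge0$ have mean $1$, and Fourier inversion gives
$|z_j|\le2$. Since $(e^{\iota jh}-1)/h=\iota j-\eps j^2+O(\eps^2)$, on this
polytope we have
\[
  \dot y_q=(y_{q+1}-y_q)/h-\eps y_q+O(\eps^2).
\]
For small $\eps$ this is negative where $y_q=1$, so the polytope is invariant.
Thus $\limsup\eps\cdot\size(A_\eps)\le\pi$, whereas
$\pi\sum_j\omega_j/\gamma_j\ge6\pi/5$. \qed
\end{example}

\begin{example}
The absence of quantifiers is essential. A regular polygon with $2^q$ sides is
the projection of a polyhedron defined by $O(q)$ linear constraints~\cite{BN}.
So, with existentially quantified auxiliary variables,
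system~\eqref{eq:modes} has a bounded invariant neighborhood of the origin
defined by $O(\sum_j\log2k(\lambda_j))$ inequalities. In the settings of our
two theorems, eliminating the quantifiers raises the cost per mode from
logarithmic to linear in $k$, even if one may switch to a different invariant.
\qed
\end{example}

\section{Conclusion}

We proved lower bounds on the number of linear inequalities in a bounded
invariant neighborhood of the origin, with no restriction on how the
inequalities are combined. For identical modes, the product of polygons is
optimal up to a relative error that vanishes with the damping, uniformly in the
dimension. For fixed rationally independent frequencies, it is asymptotically
optimal as the damping rates are scaled to zero. In both cases the gap between
the sum and the maximum in~\cite{Tiwari} closes on the side of the sum, and it
stays closed when disjunctions are allowed.

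We have not determined $\size(A)$ for every $A$. Theorem~\ref{thm:mult} uses
geometric multiplicity, and we do not know whether algebraic multiplicity can
replace it. Theorem~\ref{thm:generic} gives no rate of convergence, and
Example~\ref{ex:resonant} shows that resonances can change the answer. It also
remains open whether any stable linear system has a Boolean linear invariant
with fewer inequalities than its smallest invariant polytope.

\end{document}
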